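\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}

\title{An $N$-th Root Law for Margin Classification with\\
Unconstrained Kernel-convoluted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel-convoluted model (KCM) is implemented by averaging a network over $N$ noisy copies of its input. We ask how much generalization such averaging, combined with any data augmentation, can guarantee when the network is unconstrained. The guarantee must hold for every function within $\delta>0$ of minimizing a bounded training loss, and prediction uses $N$ draws from a kernel chosen before the data are seen. First, for every concept class on a finite input space, we characterize the optimal guarantee by random partitions of that space. For $N=1$ the sample complexity is determined by one-way communication complexity, and $N$ draws can at best take its $N$-th root, up to polynomial factors and a small change in the error. Second, we show that the Gaussian KCM attains this limit for data in a high-dimensional unit ball separated with margin $\gamma$ by a hyperplane or a moderately curved surface. As $\gamma\to0$, with $\delta$ a fixed power of $\gamma$ and $N=o(\gamma^{-2}/\log(1/\gamma))$, the optimal sample size for a fixed error $\epsilon<1/2$ is
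\[
\exp\Big((1+o(1))\,\frac{\Phi^{-1}(1-\epsilon)^2}{2N\gamma^2}\Big).
\]
No other kernel and no training-time augmentation, Mixup included, improves the constant in the exponent. For hyperplanes, $O(\gamma^{-2})$ draws reduce the sample size to $\gamma^{-2-o(1)}$, which is nearly optimal among all learning algorithms.
\end{abstract}

\section{Introduction}

Large neural networks can fit almost any labels, and data augmentation is one of the main tools used to keep them from overfitting. The Mixup method \citep{zhang2018} trains on interpolated examples in the hope of suppressing oscillations between data points. \citet{kim2021} proposed to build this smoothness into the model. Their kernel-convoluted model (KCM) replaces a network $f$ by its convolution $f^K$ with a kernel of bandwidth $h$, and it can be trained with or without Mixup. Their algorithm replaces the convolution by an average over $N$ random draws, placed inside the loss.

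The premise of both methods is that smoothing is a source of generalization. The risk bounds of \citet{kim2021} show only that it does little harm. They retain the Rademacher complexity of the network class, add terms that grow with the bandwidth and the Mixup weight, and do not involve $N$. This leaves open how much smoothing can guarantee by itself, whether averaging inside the model is stronger than ordinary augmentation, and which kernel is best.

In this paper, we answer these questions in the worst case. To isolate the effect of smoothing, we let $f$ be any measurable function, or any ReLU network of any size. We require a small test error from every $f$ whose training loss is within $\delta>0$ of the optimum. The loss is bounded, and the training examples may be produced from the sample in any way. At test time, $f$ is averaged over $N$ draws from a kernel that does not depend on the sample.

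In the first part, we show that on a finite input space every such scheme with $n$ examples can be simulated by a random partition into about $n/\delta$ cells, and that about $m$ examples suffice to learn on a partition into $m$ cells. Both statements hold up to factors polynomial in $N$ and the inverse accuracy.

In the second part, we study data in a high-dimensional unit ball with a small margin $\gamma$. When $\delta$ is a fixed power of $\gamma$ and $N\gamma^2\log(1/\gamma)\to0$, the optimal guaranteed error for $n\ge\gamma^{-3}$ is
\begin{equation}\label{eq:curve}
\Phi\big(-\gamma\sqrt{2N\log n}\big)+o(1),
\end{equation}
where $\Phi$ is the standard normal distribution function. Thus $n$ examples with $N$ draws give the same guarantee as $n^N$ examples with one draw. The mechanism is that the network sees one noisy copy at a time, so its capacity is roughly $\exp(1/(2h^2))$, up to a factor $N$. The noise in the averaged output, on the other hand, is only $h/\sqrt N$. With $N$ draws one can therefore afford a kernel that is $\sqrt N$ times wider. In the setting just described, our contributions are as follows.

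\begin{itemize}
\item For every concept class on a finite input space, we characterize the optimal guaranteed error (Theorem~\ref{thm:char}). For $N=1$ it is governed by one-way communication complexity, and an $N$-th root is essentially the largest saving that $N$ draws can give (Corollary~\ref{cor:root}).
\item We show that the Gaussian KCM attains \eqref{eq:curve} for hyperplanes and moderately curved boundaries, and that no scheme, including KCM with Mixup, does better in high dimension (Theorem~\ref{thm:main} and Corollary~\ref{cor:sample}).
\item For hyperplanes, in the same limit, the Gaussian KCM is also optimal under adversarial perturbations of any fixed fraction of the margin (Corollary~\ref{cor:robust}).
\item For the Gaussian kernel with the unweighted exponential loss, in sufficiently high dimension, $\log n$ must be of order $1/(N\gamma^2)$ even with exact minimization, exact convolution at test time, and the best bandwidth (Theorem~\ref{thm:exact}).
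\end{itemize}

We first review related work. We then treat general concept classes, specialize to margin classification, and close with a discussion of the scope of the results. All proofs are in the Supplementary material.

\section{Related works and preliminaries}

Much of the theory of augmentation concerns transformations that exactly or approximately preserve the data distribution or the labels. In that setting, \citet{chen2020} and \citet{lyle2020} establish variance reduction, and \citet{shao2022} study sample complexity for a given hypothesis class. Averaging logits over several augmentations during training has been examined by \citet{lyle2020}, \citet{nabarro2021} and \citet{botev2022}, with mixed empirical conclusions. \citet{rajput2019} show that common augmentations may need exponentially many artificial points to enforce a margin. Our lower bounds count real examples and allow infinitely many artificial ones.

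The closest results are those that make no assumption on the network. \citet{zhai2024} prove upper bounds for self-supervised learning in terms of a $\chi^2$ complexity of the augmentation. \citet{saunshi2022} show that analyses of contrastive learning that ignore the function class can be vacuous when augmentations of different inputs do not overlap. \citet{goldfeld2020} bound the total variation error of Gaussian-smoothed empirical measures with constants exponential in the dimension, and \citet{pour2022} use noise to control the capacity of compositions. The idea that overlap between noisy inputs limits capacity is thus known. To our knowledge, a converse over all augmentations, the dependence on $N$, and the optimality of the Gaussian kernel are new.

Our tools come from communication complexity. In a \emph{one-way protocol with $m$ messages}, two players share random bits. The first holds an input and sends one of $m$ symbols. The second holds a concept and must output the label of the input. \citet{kremer1999} relate this model to VC dimension and study inner products in it. \citet{feldman2015} characterize private learning by protocols in the opposite direction. We use rejection sampling as in \citet{harsha2010}, combined with hashing as in \citet{braverman2014}. Lemma~\ref{lem:borell} is a short consequence of the inequality of \citet{borell1985}, and we regard it as a tool. It is in the spirit of the Gap-Hamming bound of \citet{chakrabarti2012} and the sharp bounds for estimating and testing correlations of \citet{hadar2019} and \citet{sahasranand2020}.

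\section{Unconstrained kernel-convoluted models and their risk}

\subsection{Problem setup}

Let $\cX$ be an input space. A \emph{concept} is a nonempty set $c\subseteq\cX\times\{-1,1\}$ of admissible labeled points, and $\cC$ is a family of concepts. A distribution $P$ is \emph{realizable} if it is concentrated on some $c\in\cC$. The sample $S=((x_i,y_i))_{i\in[n]}$ is drawn independently from $P$, and $P_n$ is its empirical distribution. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\sign(0)=1$, and $C$ is an absolute constant that may change from line to line. Expectations of suprema are outer expectations where needed.

A \emph{kernel} $Q$ assigns, measurably, a probability measure $Q_x$ on some measurable space $\cZ$ to each $x\in\cX$. Additive noise, cropping, masking and random projection are examples. The Gaussian kernel is $Q_x=\mathcal N(x,h^2I_d)$. Let $\cF$ be the set of all measurable $f:\cZ\to\R$. The KCM with $N$ draws and its classification risk are
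\[
\bar f_N(x)=\frac1N\sum_{j=1}^Nf(z_j),\qquad
R_N(P,f)=\Pr\big(\sign\bar f_N(x)\ne y\big),
\]
where $(x,y)\sim P$ and $z_1,\dots,z_N$ are independent draws from $Q_x$.

\subsection{Augmentation schemes}

\begin{definition}[Augmentation scheme]\label{def:scheme}
A scheme $(Q,L)$ consists of a kernel $Q$, which does not depend on the sample, and a training objective
\[
L_S(f)=\E\,\ell\big(\xi,f(\tilde z_1),\dots,f(\tilde z_N)\big).
\]
Here $\ell$ is measurable with values in $[0,1]$, and the law of the virtual example $(\xi,\tilde z_1,\dots,\tilde z_N)$ is an arbitrary function of $S$. The scheme is \emph{informed} if this law may also depend on the true concept $c$.
\end{definition}

Algorithm 1 of \citet{kim2021}, with a loss scaled to $[0,1]$, performs stochastic descent on such an objective: $\xi$ is the mixed label and the $\tilde z_j$ are noisy copies of the mixed input. Reweighting, pseudo-labeling and synthetic data are covered as well. Our upper bounds need only the \emph{plain objective}
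\begin{equation}\label{eq:plain}
L_S(f)=\frac1n\sum_{i=1}^n\E\,\phi\big(y_i\bar f_N(x_i)\big).
\end{equation}
For $N=1$ this is the objective of ordinary data augmentation. We consider two conditions on the measurable loss $\phi$.
\begin{itemize}
\item[(A1)] $0\le\phi\le1$, $\phi(t)=1$ for $t\le0$, and $\phi(t)\to0$ as $t\to\infty$.
\item[(A2)] $I(t\le0)\le\phi(t)\le Ae^{-t}$ for a constant $A\ge1$.
\end{itemize}
The ramp and 0-1 losses satisfy (A1). The exponential and hinge losses satisfy (A2) with $A=1$, and the base-2 logistic loss does so with $A=1/\log2$.

\begin{definition}[Guaranteed risk]
Fix $\delta\in(0,1]$. Call $f\in\cF$ a $\delta$-minimizer if $L_S(f)\le\inf_{\cF}L_S+\delta$. The guaranteed risk is
\[
\cE(Q,L)=\sup_{P\ \mathrm{realizable}}\E_S\sup\{R_N(P,f):f\text{ is a $\delta$-minimizer}\}.
\]
We write $\cE_N(\cC,n)$ for its infimum over all schemes that are not informed.
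\end{definition}

The same formula defines $\cE(Q,L)$ for the plain objective under (A2). For an informed scheme, the first supremum is over $c$ and over $P$ concentrated on $c$.

A risk bound based on uniform convergence, such as those of \citet{kim2021}, applies to every $\delta$-minimizer at an additive cost $\delta$, so the guaranteed risk is the kind of quantity that these bounds control. The $\delta$-minimizers in our lower bounds are simple: they output zero on a set that training almost never visits. If $\cZ$ is Euclidean and the loss is continuous in the values of $f$, our bounds on the guaranteed risk also hold with $\cF$ replaced by the set of all finite ReLU networks with biases (Section~\ref{app:relu}).

\subsection{A characterization by random partitions}

An \emph{$m$-cell kernel} draws a seed $\omega$ independently of $x$ and outputs $(\omega,a_\omega(x))$, where $a_\omega(x)\in[m]$ is jointly measurable. It reveals only the cell of $x$ in a random partition. Define
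\[
e_N(\cC,m)=\inf_{m\text{-cell kernels}}\ \sup_{P\ \mathrm{realizable}}\ \inf_{g\in\cF}R_N(P,g).
\]
This quantity involves neither a sample nor a training procedure.

\begin{theorem}[Characterization]\label{thm:char}
Let $\cX$ and $\cC$ be finite, and let $N,n\ge1$.
\begin{enumerate}
\item[(a)] For every $m\ge1$,
\[
\cE_N(\cC,n)\le e_N(\cC,m)+\delta+C\sqrt{Nm/n}.
\]
The plain objective under (A1) suffices for this bound.
\item[(b)] If $0<\tau\le1/3$ and $m\ge32\,nN^2\log(N/\tau)/(\tau^2\delta)$, then every scheme, informed or not, satisfies
\[
\cE(Q,L)\ge e_N(\cC,m)-3\tau.
\]
\end{enumerate}
\end{theorem}

Neither bound depends on the size of $\cX$ or $\cC$. Part (b) limits every way of generating virtual examples, even one that knows the true concept.

\begin{corollary}[Communication and the largest possible saving]\label{cor:root}
Let $\cX$ and $\cC$ be finite.
\begin{enumerate}
\item[(a)] $e_1(\cC,m)$ is the optimal worst-case error of one-way protocols with $m$ messages, in which the players hold $x$ and $c$ with $(x,y)\in c$ and must output $y$.
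\item[(b)] With $\tau,m$ as in Theorem~\ref{thm:char}(b) and $n'\ge Cm^N/\tau^2$,
\[
\cE_1(\cC,n')\le\cE_N(\cC,n)+\delta+4\tau.
\]
\end{enumerate}
\end{corollary}

For fixed $\tau$ and $\delta$, the sample complexity with one draw is therefore the optimal number of messages, up to constant factors and a change of $O(\tau+\delta)$ in the error. Moreover, whatever $N$ draws guarantee with $n$ examples, one draw guarantees with $(n\,\mathrm{poly}(N))^N$ examples, up to the same change in the error. The next section shows that the power $N$ cannot be improved.

\section{Gaussian kernel-convoluted models and margin classification}

In this section, $\cX$ is the unit ball of $\R^d$.

\subsection{Generalization error bound}

\begin{theorem}[Generalization without network complexity]\label{thm:gen}
For the Gaussian kernel with bandwidth $h>0$, every distribution $P$ on $\cX\times\{-1,1\}$ and every $t\ge2$,
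\[
\E_S\sup_{f\in\cF}|R_N(P,f)-R_N(P_n,f)|
\le4Ne^{-t^2/2}+Ct\sqrt{\frac Nn\exp\Big(\frac1{2h^2}+\frac th\Big)}.
\]
\end{theorem}

The bound is free of the dimension, the architecture and the range of $f$. The number of draws appears as a factor, and it does not enter the exponent.

\subsection{The optimal learning curve}

Let $\cH_\gamma$ consist of the concepts $c_w=\{(x,y):y\langle w,x\rangle\ge\gamma\}$ with $\|w\|=1$. To allow curved boundaries, let $\kappa\ge0$ and let $\cC_{\gamma,\kappa}$ consist of the nonempty sets
\[
c_\psi=\Big\{(x,y):\ y\psi(x)\ge\gamma\|\nabla\psi(x)\|>0,\ \
\|D^k\psi(x)\|_F\le\sqrt{k!}\,\kappa^{k-1}\|\nabla\psi(x)\|\ \text{ for all }k\ge2\Big\}.
\]
Here $\psi$ is a polynomial of any degree, and $\|D^k\psi\|_F$ is the Frobenius norm of its tensor of $k$-th derivatives. The parameter $\gamma$ is a first-order margin and $\kappa$ bounds the curvature. Note that $\cH_\gamma\subseteq\cC_{\gamma,\kappa}$. Put
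\[
\Delta=\gamma\sqrt{N\log(1/\gamma)}.
\]

\begin{theorem}[Optimal learning curve]\label{thm:main}
Let $0<\gamma\le1/4$ and $N\ge1$. In (a) and (b), let $d$ be arbitrary and $n\ge\gamma^{-3}$, and let $(Q,L)$ be the plain objective with the Gaussian kernel of bandwidth
\[
h=\Big(\sqrt{2\log n}-2\sqrt{\log(1/\gamma)}\Big)^{-1}.
\]
\begin{enumerate}
\item[(a)] Under (A1), on $\cC_{\gamma,\kappa}$,
\[
\cE(Q,L)\le\Phi\big(-\gamma\sqrt{2N\log n}\big)+\delta+C\Delta+C(\kappa^2/\log n)^{1/3}.
\]
\item[(b)] Under (A2), on $\cH_\gamma$, we have $\cE(Q,L)\le A\,n^{-N\gamma^2}+\delta+CA\Delta$.
\item[(c)] If $d\ge400\gamma^{-5}$ and $n\ge1$, then on $\cH_\gamma$ every scheme of Definition~\ref{def:scheme}, informed or not, satisfies
\[
\cE(Q,L)\ge\Phi\big(-\gamma\sqrt{2N\log(n/\delta)}\big)-C\Delta.
\]
\end{enumerate}
\end{theorem}

The remainders are additive, so the theorem identifies the curve for small margins and errors of constant order. It does not give a rate as $n\to\infty$ with $\gamma$ fixed. We use the following asymptotic regime.
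\begin{itemize}
\item[(A3)] $\gamma\to0$, $d\gamma^5\to\infty$, and $\delta=\gamma^a$ for a fixed $a>0$.
\end{itemize}

\begin{corollary}[The $N$-th root law]\label{cor:sample}
Assume (A3), fix $\epsilon\in(0,1/2)$, and write $z_\epsilon=\Phi^{-1}(1-\epsilon)$.
\begin{enumerate}
\item[(a)] Suppose that $\Delta\to0$ and $\kappa\gamma\sqrt N\to0$. The least $n$ with $\cE_N(\cC_{\gamma,\kappa},n)\le\epsilon$ is
\[
n_N^*=\exp\Big((1+o(1))\frac{z_\epsilon^2}{2N\gamma^2}\Big)=(n_1^*)^{(1+o(1))/N}.
\]
The same holds for $\cH_\gamma$. The Gaussian kernel with the plain objective under (A1) attains this exponent.
\item[(b)] On $\cH_\gamma$, the Gaussian kernel with $h=1$, $N=\lceil z_{\epsilon/2}^2/\gamma^2\rceil$ and the plain objective under (A1) has guaranteed risk at most $\epsilon$ with $n=\gamma^{-2-o(1)}$. Every learning algorithm needs $n\ge(1-2\epsilon)\lfloor\gamma^{-2}\rfloor$.
\end{enumerate}
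\end{corollary}

With one draw, no augmentation avoids a sample size exponential in $\gamma^{-2}$. With enough draws, an unconstrained network has the sample complexity of a support vector machine, up to a factor $\gamma^{-o(1)}$. In part (a) the bandwidth is $h\sim\gamma\sqrt N/z_\epsilon$, so the saving is obtained by widening the kernel as draws are added.

\subsection{Exact minimization and exact convolution}

Theorem~\ref{thm:main}(c) concerns the worst $\delta$-minimizer and a test-time average of $N$ draws. For the Gaussian kernel with the exponential loss, neither convention is the cause of the exponential sample size. Let $f^K(x)=\E f(x+hu)$ with $u\sim\mathcal N(0,I_d)$.

\begin{theorem}[Draws are needed during training]\label{thm:exact}
Let $0<\gamma\le1/4$, $n\ge3$, $d=n^3+1$ and $\log n\le1/(6N\gamma^2)$. There is a distribution $P$, realizable for $\cH_\gamma$, for which the following holds with probability at least $1-1/n-2e^{-n/200}$. For every $h>0$, the plain objective with the Gaussian kernel and $\phi(t)=e^{-t}$ has a minimizer $\hat f\in\cF$, unique up to null sets, and $\sign\hat f^K$ has error greater than $1/6$.
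\end{theorem}

Theorem~\ref{thm:main}(b) applies to the same minimizer. When $\Delta$ is small, it gives a small error with $N$ test draws once $\log n$ is a large multiple of $1/(N\gamma^2)$.

\subsection{Robustness to adversarial examples}

Suppose that an adversary moves the test input before the noise is drawn. The robust risk at radius $r$ is
\[
R_{N,r}(P,f)=\E_{(x,y)\sim P}\sup_{x'\in\cX,\ \|x'-x\|\le r}\Pr\big(\sign\bar f_N(x')\ne y\big).
\]

\begin{corollary}[Optimal robust risk]\label{cor:robust}
Assume (A3), $\Delta\to0$ and $\gamma\sqrt{2N\log n}\to s\in(0,\infty)$. Let $r=\beta\gamma$ with $\beta\in[0,1)$ fixed. With $R_{N,r}$ in place of $R_N$, the optimal guaranteed risk on $\cH_\gamma$ tends to $\Phi(-(1-\beta)s)$. The scheme of Theorem~\ref{thm:main}(a) attains this limit for every $\beta$.
\end{corollary}

The upper bound uses the certificate of \citet{cohen2019}. The lower bound shows that, in this regime, no other scheme has a better guaranteed robust risk.

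\section{Discussion and conclusions}

For an unconstrained network, the Monte Carlo size $N$ is a statistical resource. On small-margin problems it divides the logarithm of the sample complexity by $N$, which is essentially the largest saving possible for any finite class. The Gaussian kernel attains the optimal constant, and adding Mixup does not improve it.

These are worst-case statements about networks with no other inductive bias. They do not exclude a benefit of Mixup for a particular distribution, architecture or optimizer, and they do not address the cost of optimization. The general lower bound needs $\delta>0$, since exact minimization on a pseudo-labeled copy of a finite input space can imitate any learning algorithm. It also needs a test-time kernel that does not depend on the labeled sample, since such a kernel could itself be a trained classifier. Two questions remain open: the power of kernels fitted to unlabeled data, and the extension of Theorem~\ref{thm:exact} to all kernels.

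\appendix
\section{Supplementary material}

\subsection{Proof of Theorem \ref{thm:char}(a)}

The first two lemmas hold for any input space.

\begin{lemma}\label{lem:vc}
For an $m$-cell kernel and any $P$,
$\E_S\sup_g|R_N(P,g)-R_N(P_n,g)|\le C\sqrt{Nm/n}$.
\end{lemma}

\begin{proof}
Fix the seeds $\omega_1,\dots,\omega_N$. The classifier $x\mapsto\sign\sum_jg(\omega_j,a_{\omega_j}(x))$ is a homogeneous halfspace in the $Nm$ features $I(a_{\omega_j}(x)=a)$. These classifiers, and hence their error sets, have VC dimension at most $Nm$. The expected uniform deviation over a class of VC dimension $V$ is at most $C\sqrt{V/n}$ \citep[Theorem 8.3.23]{vershynin2018}. Both risks are averages over the seeds, and moving this average outside the supremum can only increase the left side.
\end{proof}

\begin{lemma}\label{lem:plain}
For the plain objective under (A1) or (A2), every $\delta$-minimizer $f$ satisfies $R_N(P_n,f)\le\inf L_S+\delta$. Under (A1), also $\inf L_S\le\inf_gR_N(P_n,g)$.
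\end{lemma}

\begin{proof}
An error implies $y\bar f_N(x)\le0$, and then the loss is at least one. Thus $R_N(P_n,f)\le L_S(f)$, which gives the first claim. For the second, take $f=t^2g+t$ and let $t\to\infty$. Whenever $\sign\bar g_N(x)=y$, we have $y\bar f_N(x)\to\infty$. Bounded convergence gives $\limsup_tL_S(t^2g+t)\le R_N(P_n,g)$.
\end{proof}

If $P$ is realizable, then so is $P_n$. For an $m$-cell kernel with the plain objective, the two lemmas give
\[
\cE(Q,L)\le\sup_{P\ \mathrm{realizable}}\inf_gR_N(P,g)+\delta+C\sqrt{Nm/n}.
\]
Taking the infimum over $m$-cell kernels proves (a). \qed

\subsection{Proof of Theorem \ref{thm:char}(b)}

Let $\nu_S$ be the average of the $N$ marginal laws of $\tilde z_1,\dots,\tilde z_N$. Since $0\le\ell\le1$,
\begin{equation}\label{eq:local}
f=f'\text{ outside }U\quad\Longrightarrow\quad|L_S(f)-L_S(f')|\le N\nu_S(U).
\end{equation}
There are finitely many measures $Q_x$ and $\nu_S$, also when $\nu_S$ depends on $c$. Let $D$ be their number and $\lambda$ their average. Write $q_x$ and $v_S$ for their densities with respect to $\lambda$, chosen with values in $[0,D]$. Let $\hat q_x(z)$ be $q_x(z)$ rounded up to an element of $2^{\mathbb Z}$, with zero left unchanged. Then $q_x\le\hat q_x\le2q_x$. Put
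\[
k=\lceil n/\tau\rceil,\qquad M=4Nk/\delta\le8Nn/(\tau\delta).
\]

\paragraph{Step 1: rarely trained values can be erased.}
We claim that for every realizable $P$ there are $f_0\in\cF$ and a probability density $v$ such that
\begin{equation}\label{eq:erase}
\Pr\Big(\sign\sum_{j=1}^Nf_0(z_j)\,I\big(\hat q_x(z_j)\le Mv(z_j)\big)\ne y\Big)\le\cE(Q,L)+\tau,
\end{equation}
where $(x,y)\sim P$ and the $z_j$ are independent draws from $Q_x$.

Fix a concept $c$ on which $P$ is concentrated. An informed scheme is given this $c$ throughout. For each $S$, choose $f_S$ with $L_S(f_S)<\inf L_S+\delta/2$, and define
\[
U(x,S)=\{z:\hat q_x(z)>Mv_S(z)\}.
\]
Then $\nu_S(U(x,S))\le M^{-1}\int\hat q_x\,d\lambda\le2/M$.

Draw a pool $(x'_1,y'_1),\dots,(x'_k,y'_k)$ independently from $P$, and let $P'$ be its empirical distribution. Form $S$ by choosing $n$ positions of the pool uniformly with replacement. Let $f'$ equal zero on $\bigcup_{i\le k}U(x'_i,S)$ and $f_S$ elsewhere. By \eqref{eq:local},
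\begin{equation}\label{eq:strict}
L_S(f')\le L_S(f_S)+2Nk/M<\inf L_S+\delta.
\end{equation}
Given the pool, $P'$ is concentrated on $c$ and $S$ is an i.i.d.\ sample from $P'$. Hence $\E R_N(P',f')\le\cE(Q,L)$.

By symmetry among the positions, $\E R_N(P',f')$ is the probability that the KCM built from $f'$ errs at $(x'_1,y'_1)$. The event that position 1 is never chosen has probability at least $1-n/k\ge1-\tau$. Conditional on this event, the error probability is therefore at most $\cE(Q,L)+\tau$. Under the same conditioning, $(x'_1,y'_1)$ has law $P$ and is independent of $(S,x'_2,\dots,x'_k)$. Fix a value of this last tuple for which the error probability is at most $\cE(Q,L)+\tau$. Take $v=v_S$, and let $f_0$ equal zero on $\bigcup_{i\ge2}U(x'_i,S)$ and $f_S$ elsewhere. Then $f'=f_0\,I(\hat q_{x'_1}\le Mv)$, which proves \eqref{eq:erase}.

\paragraph{Step 2: a partition that does not depend on $P$.}
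The seed $\omega$ consists of independent pairs $(Z_i,T_i)_{i\ge1}$ with law $\lambda\otimes\mathrm{Unif}[0,D]$, together with an independent table $H:\mathbb N\times2^{\mathbb Z}\to[m]$ of independent uniform entries. For an input $x$, let $J$ be the first index with $T_J<q_x(Z_J)$. Each index is accepted with probability $1/D$, so $J$ is finite almost surely, and $Z_J\sim Q_x$. Call $(J,\hat q_x(Z_J))$ the \emph{token} of $x$, and set
\[
a_\omega(x)=H\big(J,\hat q_x(Z_J)\big).
\]
This defines an $m$-cell kernel.

\paragraph{Step 3: decoding.}
Given $P$, take $f_0$ and $v$ from Step 1. Put $J_0=\lceil D\log(N/\tau)\rceil\le2D\log(N/\tau)$ and
\[
\Lambda=\{(i,b)\in[J_0]\times2^{\mathbb Z}:\ T_i<b\le Mv(Z_i)\}.
\]
This list does not depend on $x$ or $H$. Summing a geometric series gives
\[
\E|\Lambda|\le J_0\int\sum_{b\in2^{\mathbb Z},\ b\le Mv(z)}\frac bD\,d\lambda(z)
\le\frac{2J_0M}{D}\le4M\log\frac N\tau\le\frac{m\tau}{N}.
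\]
In particular, $\Lambda$ is finite almost surely. Define
\[
g(\omega,a)=\sum_{(i,b)\in\Lambda:\ H(i,b)=a}f_0(Z_i).
\]

Fix $x$. We have $\Pr(J>J_0)=(1-1/D)^{J_0}\le\tau/N$. Since $H$ is independent of $\Lambda$ and of the token, the probability that an element of $\Lambda$ other than the token has table entry $a_\omega(x)$ is at most $\E|\Lambda|/m\le\tau/N$. Suppose that neither event occurs. Since $T_J<\hat q_x(Z_J)$, the token belongs to $\Lambda$ exactly when $\hat q_x(Z_J)\le Mv(Z_J)$. Thus
\[
g(\omega,a_\omega(x))=f_0(Z_J)\,I\big(\hat q_x(Z_J)\le Mv(Z_J)\big).
\]
This identity holds for all $N$ independent seeds with probability at least $1-2\tau$. By \eqref{eq:erase}, $R_N(P,g)\le\cE(Q,L)+3\tau$. The kernel is the same for all $P$, so $e_N(\cC,m)\le\cE(Q,L)+3\tau$. \qed

\subsection{Proof of Corollary \ref{cor:root}}

(a) Given a protocol, let $\omega$ contain all its randomness, let $a_\omega(x)$ be the message, and let $g$ be the answer of the second player holding $c$. This shows that $e_1(\cC,m)$ is at most the error of the protocol. Conversely, fix an $m$-cell kernel and a concept $c$. Since $c$ is finite, the minimax theorem gives a finite mixture of functions $g$ whose error at every $(x,y)\in c$ exceeds $\sup_P\inf_gR_1(P,g)$ by an arbitrarily small amount. The second player draws $g$ from this mixture and answers $\sign g(\omega,a_\omega(x))$.

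(b) Combining $N$ independent draws of an $m$-cell kernel gives one draw of an $m^N$-cell kernel, and $\bar g_N$ is a function of that draw. Hence $e_1(\cC,m^N)\le e_N(\cC,m)$. Apply Theorem~\ref{thm:char}(a) with one draw and $m^N$ cells, and then Theorem~\ref{thm:char}(b). \qed

\subsection{Proof of Theorem \ref{thm:gen}}

Let $\nu=\mathcal N(0,h^2I_d)$ and $q_x=dQ_x/d\nu$, and put
\[
\theta=e^{-t^2/2}\le1/2,\qquad M=\exp\big(1/(2h^2)+t/h\big).
\]
Under $Q_x$, the variable $\log q_x$ has law $\mathcal N(b^2/2,b^2)$ with $b=\|x\|/h\le1/h$. Hence $Q_x(q_x>M)\le\theta$, and $\alpha_x=\int\min(q_x,M)\,d\nu\ge1-\theta$.

Let $m=\lceil Mt^2\rceil$, and let $\omega$ consist of $m$ independent pairs $(Z_i,T_i)$ with law $\nu\otimes\mathrm{Unif}[0,M]$. Let $a_\omega(x)$ be the first $i$ with $T_i<q_x(Z_i)$, or $1$ if there is none. The probability that there is none is at most $e^{-m\alpha_x/M}\le\theta$. Otherwise $Z_{a_\omega(x)}$ has conditional density $\min(q_x,M)/\alpha_x$, whose total variation distance from $Q_x$ is at most $1-\alpha_x\le\theta$. The law of $Z_{a_\omega(x)}$ is thus within $2\theta$ of $Q_x$.

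For $f\in\cF$, put $g(\omega,a)=f(Z_a)$. Under any data distribution, the risk of $f$ with the Gaussian kernel and the risk of $g$ with this $m$-cell kernel differ by at most $2N\theta$. Apply this to $P$ and $P_n$, and use Lemma~\ref{lem:vc} with $m\le2Mt^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}

We may assume $\Delta\le1$. Take $t=2\sqrt{\log(1/\gamma)}\ge2$ in Theorem~\ref{thm:gen}. Then $e^{-t^2/2}=\gamma^2$. Since $1/h+t=\sqrt{2\log n}$, we also have $\exp(1/(2h^2)+t/h)=n\gamma^2$. Consequently,
\begin{equation}\label{eq:gap}
\E_S\sup_f|R_N(P,f)-R_N(P_n,f)|\le4N\gamma^2+C\Delta\le C\Delta.
\end{equation}
The condition $n\ge\gamma^{-3}$ gives $0<h\le4/\sqrt{\log n}$. Put
\[
\sigma=\gamma\sqrt N/h=\gamma\sqrt{2N\log n}-2\Delta.
\]

(a) Let $P$ be concentrated on $c_\psi$. Define the real polynomial $g(z)=\E\,\psi(z+\mathrm ihu')$, where $u'\sim\mathcal N(0,I_d)$ and $\mathrm i^2=-1$. For a multi-index $\alpha$, the Hermite polynomial is $\mathrm{He}_\alpha(u)=\E(u+\mathrm iu')^\alpha$. Taylor's formula gives
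\[
g(x+hu)=\sum_\alpha\frac{h^{|\alpha|}\partial^\alpha\psi(x)}{\alpha!}\,\mathrm{He}_\alpha(u).
\]
For standard Gaussian $u$, these polynomials are orthogonal and $\E\,\mathrm{He}_\alpha(u)^2=\alpha!$. The terms of degree at most one sum to $\psi(x)+h\langle\nabla\psi(x),u\rangle$. The sum of the terms of degree $k\ge2$ has mean zero and variance $h^{2k}\|D^k\psi(x)\|_F^2/k!$. For $(x,y)\in c_\psi$, averaging over $N$ draws therefore gives
\[
\frac{\sqrt N\,y\,\bar g_N(x)}{h\|\nabla\psi(x)\|}\ge\sigma+G+V,
\qquad G\sim\mathcal N(0,1),\qquad \E V^2\le\sum_{k\ge2}(h\kappa)^{2k-2}.
\]
If $0<h\kappa\le1/\sqrt2$, then $\E V^2\le2h^2\kappa^2$. With $b=(h\kappa)^{2/3}$, Chebyshev's inequality bounds the error probability at $(x,y)$ by
\[
\Phi(-\sigma+b)+2h^2\kappa^2/b^2\le\Phi(-\sigma)+3(h\kappa)^{2/3}.
\]
The final bound also holds if $\kappa=0$, because then $V=0$, and if $h\kappa>1/\sqrt2$, because then it exceeds one. It therefore bounds $R_N(P_n,g)$. Lemma~\ref{lem:plain}, \eqref{eq:gap} and the Lipschitz continuity of $\Phi$ give (a).

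(b) Let $P$ be concentrated on $c_w$, and take $g(z)=(N\gamma/h^2)\langle w,z\rangle$. For $(x,y)\in c_w$, the variable $y\bar g_N(x)$ is Gaussian with variance $\sigma^2$ and mean at least $\sigma^2$. Hence
\[
L_S(g)\le Ae^{-\sigma^2/2}\le A\big(n^{-N\gamma^2}+2\Delta\big),
\]
because $u\mapsto e^{-u^2/2}$ is 1-Lipschitz. Lemma~\ref{lem:plain} and \eqref{eq:gap} give (b). \qed

\subsection{Proof of Theorem \ref{thm:main}(c)}

We use the following inequality of \citet{borell1985}; see also \citet{mossel2015}. Let $X,W$ be jointly Gaussian standard vectors in $\R^d$ with $\E XW^T=\rho I_d$, where $0<\rho<1$. Let $A,B$ be Borel sets, and choose $a,b\in[-\infty,\infty]$ with $\Pr(X_1>a)=\Pr(X\in A)$ and $\Pr(W_1>b)=\Pr(W\in B)$. Then
\[
\Pr(X\in A,\ W\in B)\le\Pr(X_1>a,\ W_1>b).
\]

\begin{lemma}\label{lem:borell}
Let $X,X'\sim\mathcal N(0,I_d)$ and a uniform sign $Y$ be independent. Let $0<\rho<1$, $W=\rho YX+\sqrt{1-\rho^2}X'$ and $\rho'=\rho/\sqrt{1-\rho^2}$. Partition $\R^d$ into at most $M$ Borel cells. Every Borel rule that predicts $Y$ from $W$ and the cell of $X$ has error at least $\Phi\big(-\rho'\sqrt{2\log(2M)}\big)$.
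\end{lemma}

\begin{proof}
Take a cell $A$ of Gaussian measure $p>0$. Let $B$ be the set of values of $W$ for which the rule answers $1$ on this cell, and let $a,b$ be the corresponding thresholds. Given $Y=1$, apply Borell's inequality to $(X,W)$ and the sets $A,B$. Given $Y=-1$, apply it to $(X,-W)$ and the sets $A,-B^c$, the second of which has threshold $-b$. With $b'=b/\sqrt{1-\rho^2}$, we obtain
\[
\Pr(X\in A,\ \text{correct})\le\tfrac12\,\E\,I(X_1>a)\big[\Phi(\rho'X_1-b')+\Phi(\rho'X_1+b')\big].
\]
Among intervals of a given length, the centered one has the largest Gaussian measure. Hence
\[
\Phi(u-b')+\Phi(u+b')=1+\Phi(b'+u)-\Phi(b'-u)\le2\Phi(|u|).
\]
By concavity of $\Phi$ on $[0,\infty)$, the probability above is at most $p\,\Phi(\rho'\mu)$, where $\mu=\E[\,|X_1|\mid X_1>a]$. Jensen's inequality gives
\[
e^{\mu^2}\le\E[e^{\mu|X_1|}\mid X_1>a]\le(2/p)e^{\mu^2/2},
\]
so $\mu\le\sqrt{2\log(2/p)}$. The function $v\mapsto\Phi(\rho'\sqrt{2\log v})$ is increasing and concave on $[1,\infty)$. Summing over cells and applying Jensen's inequality with $v=2/p$ bounds the probability of a correct answer by $\Phi(\rho'\sqrt{2\log(2M)})$.
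\end{proof}

We may again assume $\Delta\le1$, so that $N\le\gamma^{-2}$. Let $\cX'$ be a finite $\gamma^2/4$-net of the unit sphere, contained in the sphere. Let $\cC'$ be the family of restrictions of $c_w$ to $\cX'$, indexed by $w\in\cX'$. Restricting a scheme to $(\cX',\cC')$ cannot increase its guaranteed risk. Theorem~\ref{thm:char}(b) with $\tau=\gamma$ gives
\begin{equation}\label{eq:reduce}
\cE(Q,L)\ge e_N(\cC',m)-3\gamma
\end{equation}
for an integer $m$ with $\log(2m)\le\log(n/\delta)+C\log(1/\gamma)$.

Take $X,Y,W$ as in Lemma~\ref{lem:borell} with $\rho=\gamma+\gamma^2$. The variables $\|X\|^2/d$, $\|W\|^2/d$ and $Y\langle X,W\rangle/d$ have means $1$, $1$ and $\rho$, and variances at most $2/d$. By Chebyshev's inequality, the event $\Omega$ that all three are within $\gamma^2/8$ of their means has probability at least $1-384/(d\gamma^4)\ge1-\gamma$. Let $x$ and $w$ be the points of $\cX'$ nearest to $X/\|X\|$ and $W/\|W\|$, with a fixed rule for ties. On $\Omega$,
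\[
Y\langle x,w\rangle\ge\frac{\rho-\gamma^2/8}{1+\gamma^2/8}-\frac{\gamma^2}2\ge\rho-\frac{3\gamma^2}4\ge\gamma.
\]
Thus the conditional law $P_w$ of $(x,Y)$ given $\Omega$ and $w$ is realizable for $\cC'$, whenever it is defined.

Fix $\zeta>0$. There are an $m$-cell kernel and functions $g_w$ such that $R_N(P_w,g_w)\le e_N(\cC',m)+\zeta$ for all these $w$. Put $g_w=0$ for the other $w$. With independent seeds, the rule $\sign\sum_jg_w(\omega_j,a_{\omega_j}(x))$ predicts $Y$ with error at most $e_N(\cC',m)+\zeta+\gamma$. For fixed seeds, it depends only on $W$ and on the cell of $X$ in a partition into at most $m^N$ cells. Applying Lemma~\ref{lem:borell} and letting $\zeta\to0$, we obtain
\[
e_N(\cC',m)\ge\Phi\big(-\rho'\sqrt{2N\log(2m)}\big)-\gamma.
\]
For $\gamma\le1/4$ we have $\rho'\le\gamma(1+2\gamma)$. For $u\ge0$, we have $\Phi(-(1+2\gamma)u)\ge\Phi(-u)-2\gamma u\Phi'(u)\ge\Phi(-u)-\gamma$. Finally,
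\[
\gamma\sqrt{2N\log(2m)}\le\gamma\sqrt{2N\log(n/\delta)}+C\Delta.
\]
Combining these inequalities with \eqref{eq:reduce} and $\gamma\le\Delta$ proves (c). \qed

\subsection{Proof of Corollary \ref{cor:sample}}

(a) Fix $\zeta\in(0,1)$. Under (A3), $\gamma\sqrt{N\log(1/\delta)}=\sqrt a\,\Delta\to0$. For small $\gamma$, Theorem~\ref{thm:main}(c) shows that the optimal guaranteed risk exceeds $\epsilon$ for every $n$ with $\gamma\sqrt{2N\log n}\le(1-\zeta)z_\epsilon$. Now take the least $n$ with $\gamma\sqrt{2N\log n}\ge(1+\zeta)z_\epsilon$. Then $n\ge\gamma^{-3}$ eventually, because $\Delta\to0$, and $\kappa^2/\log n=O(\kappa^2\gamma^2N)\to0$. Theorem~\ref{thm:main}(a) gives a risk below $\epsilon$ for small $\gamma$. Both arguments apply to $\cH_\gamma$ and to $\cC_{\gamma,\kappa}$. Let $\zeta\to0$.

(b) With $h=1$, the function $g(z)=\langle w,z\rangle$ has error at most $\Phi(-\gamma\sqrt N)\le\epsilon/2$ at every point of $c_w$. In Theorem~\ref{thm:gen}, take $t=\sqrt{6\log(1/\gamma)}$ and $n=\lceil Nt^4e^t\rceil=\gamma^{-2-o(1)}$. The uniform deviation is at most $4N\gamma^3+C/t\to0$, and Lemma~\ref{lem:plain} gives the upper bound.

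For the lower bound, take the uniform distribution on $k=\lfloor\gamma^{-2}\rfloor$ orthonormal vectors. Every labeling of them has margin at least $\gamma$. Under a uniformly random labeling, any algorithm errs with probability $1/2$ on an unseen point. Its expected error is therefore at least $(1-n/k)/2$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Let $e_0,\dots,e_{n^3}$ be the standard basis. With probability $4/5$, the example is $-\gamma e_0$ with label $-1$. With probability $1/5$, it is $\gamma e_0+\sqrt{1-\gamma^2}\,e_k$ with label $1$, where $k$ is uniform on $[n^3]$. This distribution is concentrated on $c_{e_0}$.

Let $p$ be the fraction of positive examples in $S$. We have $\Pr(p=0)=(4/5)^n\le e^{-n/200}$, and Hoeffding's inequality gives $\Pr(p>1/4)\le e^{-n/200}$. Two positive examples coincide with probability at most $1/n$. Assume from now on that $0<p\le1/4$ and that the positive examples are distinct. Let $\mathcal I$ be the set of their indices $k$.

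Fix $h>0$. Let $q_-$ be the density of $\mathcal N(-\gamma e_0,h^2I_d)$, and let $q_+$ be the average of the Gaussian densities centered at the positive examples. The draws are independent, so
\begin{align*}
L_S(f)=\frac1n\sum_i\Big(\int e^{-y_if/N}dQ_{x_i}\Big)^N
&\ge p\Big(\int e^{-f/N}q_+\Big)^N+(1-p)\Big(\int e^{f/N}q_-\Big)^N\\
&\ge2\sqrt{p(1-p)}\Big(\int\sqrt{q_+q_-}\Big)^N.
\end{align*}
The first step is Jensen's inequality. The second uses the AM--GM and Cauchy--Schwarz inequalities, and it is an equality exactly when $f$ equals
\[
\hat f=\frac N2\log\frac{q_+}{q_-}+\frac12\log\frac p{1-p}
\]
almost everywhere. This function is invariant under permutations of the coordinates in $\mathcal I$, so it also gives equality in the first step. Hence it is the unique minimizer.

Let $x$ be a positive point whose index is not in $\mathcal I$. Put $b=\sqrt{1-\gamma^2}/h$ and $b_n=\sqrt{2\log n}$. Then
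\[
\frac{q_+}{q_-}(x+hu)=\exp\Big(\frac{2\gamma^2}{h^2}+\frac{2\gamma u_0}h\Big)V,
\qquad V=\frac1{|\mathcal I|}\sum_{k\in\mathcal I}e^{bu_k-b^2/2}.
\]
For $0<\beta\le1$, Jensen's inequality and the subadditivity of $v\mapsto v^\beta$ give
\[
\E\log V\le\frac1\beta\log\E V^\beta\le(1-\beta)\Big(\frac{\log n}\beta-\frac{b^2}2\Big).
\]
The choice $\beta=\min(1,b_n/b)$ gives $\E\log V\le-(b-b_n)_+^2/2$. Therefore
\begin{align*}
2\hat f^K(x)
&\le N\sup_{b>0}\Big\{\frac{2\gamma^2b^2}{1-\gamma^2}-\frac{(b-b_n)_+^2}2\Big\}-\log3\\
&=\frac{4N\gamma^2\log n}{1-5\gamma^2}-\log3\ \le\ 6N\gamma^2\log n-\log3\ <\ 0.
\end{align*}
For every $h$, all unseen positive points are misclassified. Their probability is at least $(1-n^{-2})/5>1/6$. \qed

\subsection{Proof of Corollary \ref{cor:robust}}

Moving the input by at most $r$ shifts the mean of the Gaussian vector $(z_1,\dots,z_N)$ by at most $r\sqrt N$. By the Neyman--Pearson lemma, an event of probability $p$ then has probability at most
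\[
\Psi(p)=\Phi\big(\Phi^{-1}(p)+r\sqrt N/h\big).
\]
The function $\Psi$ is increasing and concave. Applying Jensen's inequality over $(x,y)$ and over $S$ bounds the guaranteed robust risk by $\Psi(\cE(Q,L))$. The hypotheses imply that $n\ge\gamma^{-3}$ eventually and that $r\sqrt N/h\to\beta s$. Theorem~\ref{thm:main}(a) with $\kappa=0$ gives the upper bound.

For the lower bound, take any scheme $(Q,L)$ and put $\gamma_r=(\gamma-r)/(1-r)$. The map
\[
T_w(x,y)=\big((1-r)x+ryw,\ y\big)
\]
preserves the unit ball and sends the concept of $w$ in $\cH_{\gamma_r}$ into the concept of $w$ in $\cH_\gamma$. Define an informed scheme for $\cH_{\gamma_r}$ with kernel $Q'_x=Q_{(1-r)x}$ and objective $L_{T_w(S)}$. The point $(1-r)x$ is at distance $r$ from the input of $T_w(x,y)$. Hence the ordinary risk of any $f$ under $Q'$ and $P$ is at most its robust risk under $Q$ and the image of $P$ by $T_w$. The guaranteed robust risk of $(Q,L)$ is thus at least the guaranteed risk of this informed scheme. Apply Theorem~\ref{thm:main}(c) with margin $\gamma_r$, and use $\gamma_r/\gamma\to1-\beta$. \qed

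\subsection{ReLU networks in place of measurable functions}\label{app:relu}

Let $\cZ$ be Euclidean. By Lusin's theorem and universal approximation, finite ReLU networks with biases are dense in $\cF$ for convergence in probability under any Borel probability measure. For a bounded continuous loss, the infimum of $L_S$ over networks thus equals its infimum over $\cF$, and the upper bounds carry over. Theorem~\ref{thm:main}(b) carries over because its comparison function is linear.

The lower bounds use only the functions $f'$ of \eqref{eq:strict}, where the inequality is strict. Since $\sign(0)=1$, we have $L_S(f'+\zeta)\to L_S(f')$ and $R_N(P',f'+\zeta)\to R_N(P',f')$ as $\zeta\downarrow0$. For all but countably many $\zeta$, the $N$-draw average of $f'+\zeta$ is nonzero almost surely. For such $\zeta$, approximating $f'+\zeta$ by networks in $\lambda$-probability approximates both its objective and its risk. There are therefore networks that are $\delta$-minimizers and have risk arbitrarily close to $R_N(P',f')$. The inequality $\E R_N(P',f')\le\cE(Q,L)$ remains valid, and the rest of the proof is unchanged. \qed

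\end{document}
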